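# Which Kinds of Weak Overlap Can Doubly Robust T-Statistics Handle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding can restore Wald inference for doubly robust estimators when the semiparametric bound is infinite, provided the outcome regression is accurate where treatment is rare. This paper gives a necessary and sufficient condition, for an arbitrary covariate distribution, under which some threshold and some regression succeed. The condition is isoperimetric, and it involves neither the propensity tail index nor the order of outcome smoothness. It holds for every propensity function if covariates are bounded or Gaussian. It fails for every linear logit model with very weak overlap. In that case no threshold and no bounded regression yields calibrated Wald intervals, even with a known propensity score and infinitely differentiable outcome means. Under a quantitative version of the condition, one feasible procedure with a parametric propensity estimate is valid at every very weak tail index and every smoothness order. I also find the exact minimax rate for the probit model with Gaussian covariates, where the normal approximation can improve only logarithmically in the sample size.

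## 1 Introduction

Inverse propensity estimators become unstable when some units are almost never treated. Dorn (2025) shows that the usual t-test can survive this instability. If the Augmented Inverse Propensity Weighted (AIPW) estimator is thresholded and its nuisance errors are small enough, then Wald intervals are calibrated. He verifies the nuisance conditions for covariates that are uniform on a cube.

In the models that applied researchers usually fit, propensity scores approach zero because a linear index is unbounded (Khan and Tamer, 2010; Ma and Wang, 2020). Dorn (2025, Section 4.1) singles out this case as important and leaves it open. I address two questions:

1. *Possibility.* For which covariate distributions and propensity functions does some doubly robust t-statistic work?
2. *Precision.* With Gaussian-like covariates, how well can the effect be estimated, and how accurate can the normal approximation be?

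I study *very weak overlap*, in which $P(e(X)\le t)$ behaves like $t^{\gamma_0-1}$ for some $\gamma_0\in(1,2)$. In this regime, a population share of about $r_n\approx n^{-(1-1/\gamma_0)}$ supplies only a bounded number of treated observations. The AIPW standard error is never of larger order than $r_n$. Mean outcomes in that share must therefore be learned from its neighbors.

The main theorem says exactly when this can be done. A valid doubly robust t-statistic exists if and only if every substantial part of the low-propensity tail is surrounded by much more treated mass than the tail itself contains. I call this property *expansion*. It is also equivalent to outcome smoothness improving the minimax rate at all.

The theorem separates models that are often regarded as interchangeable. In a logit model, a step of fixed length changes the propensity score by a bounded factor, so the neighbors of the tail also supply only a bounded number of treated observations. Doubly robust t-statistics then fail at every $\gamma_0\in(1,2)$. In a probit model with Gaussian covariates, the same step reaches a diverging number of treated observations. Doubly robust t-statistics then work at every $\gamma_0\in(1,2)$.

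For the second question, take $X\sim N(0,I_d)$ and $e(X)=\Phi(\theta'X)$ with $|\theta|>1$, so that $\gamma_0=1+|\theta|^{-2}$. Over outcome means of Hölder order $\beta$, the minimax risk is of exact order

$$
n^{-(1-1/\gamma_0)}(\log n)^{-(\beta+1)(2-\gamma_0)/(2\gamma_0)}. \tag{1}
$$

Smoothness buys only a logarithm, but that logarithm is what makes t-statistics possible. Their worst-case distance from normality is at least of order $(\log n)^{-\beta/2}$.

The closest work is Dorn (2025). Its 2026 revision adds $L^p$ nuisance conditions and shows that its black-box rates cannot be weakened. That result concerns what a given error bound guarantees, while mine concerns whether any regression can succeed for a given design. Khan and Tamer (2010) show that attainable rates depend on tail behavior. Ma and Wang (2020), Heiler and Kazak (2021), Sasaki and Ura (2022), and Ma et al. (2023) obtain inference through subsampling or bias correction. Such approaches restrict how outcomes behave as the propensity score tends to zero, and smoothness in an unbounded covariate does not imply those restrictions. Viel (2026) and Zamolodtchikov (2026) derive estimation rates under covariate shift with unbounded support. To my knowledge, the characterization, the logit impossibility result, and the rate (1) are new.

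Several tools come from elsewhere. The link between linear estimators and a modulus of continuity is due to Donoho (1994), and was developed for treatment effects by Armstrong and Kolesár (2021), Hirshberg and Wager (2021), and Mou et al. (2023). Pfanzagl (2000) showed that irregular problems resist locally uniform limit theory at the optimal rate. My impossibility argument uses the same tension between parameter shifts and total variation, but covers random standard errors, two-sided intervals, and fixed distributions. The expansion bound for log-concave laws follows an argument of Bobkov (1999).

Section 2 gives the setting and the characterization. Section 3 applies it to propensity models and covariate distributions and derives minimax rates. Section 4 presents the feasible procedure, and Section 5 concludes. Proofs are in the appendices.

**Notation.** I write $|x|$ for the Euclidean norm, $B(x,\delta)$ for a closed ball, and $A^\delta=\{x:\operatorname{dist}(x,A)\le\delta\}$. The relations $\lesssim$ and $\asymp$ hold up to positive constants, and $a_n\ll b_n$ means $a_n/b_n\to0$. With $\ell=\lceil\beta\rceil-1$, the class $\Sigma(\beta,L)$ contains the functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and whose order-$\ell$ derivatives are $(\beta-\ell)$-Hölder with constant $L$.

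## 2 Setting, Estimator, and Main Result

This section characterizes the designs that admit a valid t-statistic.

### 2.1 Setting

The data are $n$ independent copies of $(X,D,DY)$, with $X\in\mathbb R^d$ and $D\in\{0,1\}$. Write $e(x)=P(D=1\mid X=x)>0$ and $\mu(x)=E[Y\mid X=x,D=1]$. As in Dorn (2025), the target is the average potential outcome $\psi=E[\mu(X)]$.

Let $\Pi$ be the law of $X$, and let $Q(A)=\int_Ae\,d\Pi$ be the treated mass of a set $A$. I call $(\Pi,e)$ the *design*. The design is held fixed while the outcome distribution varies.

**Assumption 1** (Very weak overlap). The function $G(t)=\Pi(e\le t)$ satisfies $G(t)\asymp G_0(t)$ as $t\downarrow0$, where $G_0$ is regularly varying at zero with index $\gamma_0-1$ and $\gamma_0\in(1,2)$.

This covers both the tails in Ma and Wang (2020) and the two-sided power bound in Dorn (2025, Proposition 1). Near zero, $G_0$ can be taken to be continuous and strictly increasing with $G_0(t)/t$ strictly decreasing (Bingham et al., 1987).

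**Assumption 2** (Outcomes). Fix $\beta,L,\sigma>0$ and $M\ge2\sigma$. The family $\mathcal P$ consists of all distributions with the given design such that $\mu\in\Sigma(\beta,L)$,
$$\operatorname{Var}(Y\mid X,D=1)\ge\sigma^2,\qquad E[|Y-\mu(X)|^3\mid X,D=1]\le M^3.$$

Both assumptions are maintained throughout. For large $x$, let $t(x)$ solve $x\,t\,G_0(t)=1$, and put $r(x)=G_0(t(x))$. Then

$$
t_n:=t(n)=n^{-1/\gamma_0+o(1)},\qquad r_n:=r(n)=n^{-(1-1/\gamma_0)+o(1)}.
$$

The region $\{e\le t_n\}$ has probability of order $r_n$ and contains $O_P(1)$ treated observations. The minimax risk is $R_n=\inf_{\hat\psi}\sup_{P\in\mathcal P}E_P|\hat\psi-\psi|$, where estimators may use the design.

### 2.2 Estimator

Split the sample into a fixed number $K\ge2$ of folds of nearly equal size. For observation $i$ in fold $k$, let $\hat\mu_i=\hat\mu^{(-k)}(X_i)$, where $\hat\mu^{(-k)}$ is fit outside that fold. Given weights $W_i$, define

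$$
\phi_i=\hat\mu_i+W_i(Y_i-\hat\mu_i),\qquad
\hat\psi_n=\frac1n\sum_i\phi_i,\qquad
\hat\sigma_n^2=\frac1{n^2}\sum_i(\phi_i-\hat\psi_n)^2 .
$$

Standard errors are always taken to be positive, with a zero value replaced by $1/n$.

**Definition 1.** The ratio $T_n=(\hat\psi_n-\psi)/\hat\sigma_n$ is a *doubly robust t-statistic* if, under each $P\in\mathcal P$:

- (a) $\sup_{n,k,x}E_P[\hat\mu^{(-k)}(x)^2]<\infty$;
- (b) $0\le W_i\le A_nD_i/e(X_i)$ for all $i$, with $A_n=O_P(1)$.

Part (a) allows any learner with bounded predictions. It prevents an analyst from manufacturing normality by injecting unbounded noise. Part (b) allows clipping, trimming, data-driven thresholds, and no threshold.

I call a t-statistic *calibrated* if $P(|T_n|\le z_{1-\alpha/2})\to1-\alpha$ for each fixed $P\in\mathcal P$ and each $\alpha\in(0,1/2)$. I call it *uniformly normal* if it has the stronger property

$$
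\mathcal K_n:=\sup_{P\in\mathcal P}\sup_z|P(T_n\le z)-\Phi(z)|\to0 .
$$

### 2.3 A Necessary and Sufficient Condition

**Definition 2.** The design is *expanding* if, for every $\delta>0$, every sequence $\tau_j\to0$, and all Borel sets $A_j\subset\{e\le\tau_j\}$,

$$
\liminf_j\frac{\Pi(A_j)}{\Pi(e\le\tau_j)}>0
\quad\Longrightarrow\quad
\frac{Q(A_j^\delta)}{Q(e\le\tau_j)}\to\infty .
$$

**Theorem 1** (Characterization). *The following are equivalent.*

- *(a) The design is expanding.*
- *(b) Some doubly robust t-statistic is uniformly normal.*
- *(c) Some estimator and standard error, of any form, give a calibrated t-statistic and satisfy $\hat\sigma_n=O_P(r_n)$ under each $P\in\mathcal P$.*
- *(d) $R_n\ll r_n$.*

*Every doubly robust t-statistic has $\hat\sigma_n=O_P(r_n)$. Hence none is calibrated unless the design is expanding.*

Condition (a) does not mention $\beta$. If t-statistics work at one smoothness order, then they work at every order.

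The negative direction allows procedures that know the design, and it does not rely on a demand for uniformity. The positive direction also uses the design to construct its regression. Section 4 removes that knowledge for a broad class of covariate distributions.

The failure is most severe for thresholds that are large enough to normalize the oracle estimator.

**Proposition 1** (Zero coverage). *Suppose the design is not expanding. Let $\hat{\mathcal C}_n$ be any interval with length $o_P(r_n)$ under each $P\in\mathcal P$. Then there is a fixed $P\in\mathcal P$, with Gaussian errors and infinitely differentiable $\mu$, such that*
$$\liminf_n P(\psi\in\hat{\mathcal C}_n)=0 .$$
*This applies to the Wald interval of any doubly robust t-statistic whose weights satisfy $W_i\le A_nD_i/(e(X_i)\vee b_n)$ with $b_n\gg t_n$.*

Since $t_n\ll n^{-1/2}$, the proposition covers the thresholds $b_n\gg n^{-1/2}$ in Dorn (2025). It does not contradict his theorem. It shows that his nuisance conditions cannot hold throughout $\mathcal P$ for these designs.

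## 3 Interpretation of the Expansion Condition

This section checks the condition in leading cases. Table 1 summarizes the results.

**Table 1.** Three kinds of very weak overlap.

| Covariates | Propensity | Indices $\gamma_0\in(1,2)$ with a valid t-statistic | Minimax risk |
|---|---|---|---|
| Bounded | Any | All | $o(r_n)$ |
| Gaussian | Linear probit | All | $r_n(\log n)^{-\beta(2-\gamma_0)/(2\gamma_0)}$ |
| Any | Linear logit | None | $r_n$ |

### 3.1 Propensity Models

**Corollary 1** (Logit models). *Suppose $\log e$ is Lipschitz, as it is in any logit model with a linear or Lipschitz index. Then no doubly robust t-statistic is calibrated, and $R_n\asymp r_n$ for every $\beta$.*

A linear logit model generates very weak overlap only when its index has roughly exponential tails. For example, a standard Laplace covariate with logit slope $\theta>1$ gives $\gamma_0=1+1/\theta$. A standard normal covariate with probit slope $\sqrt\theta$ gives the same $\gamma_0$ and the opposite conclusion.

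With one covariate, the link function decides the matter.

**Example 1** (Scalar covariate). Let $d=1$ and let $e$ be continuous and strictly increasing on $\mathbb R$. The design is expanding if and only if $e(x+\delta)/e(x)\to\infty$ as $x\to-\infty$ for every $\delta>0$.

### 3.2 Covariate Distributions

Say that $\Pi$ has *small-set expansion* if $\Pi(A_j^\delta)/\Pi(A_j)\to\infty$ whenever $\delta>0$ and $0<\Pi(A_j)\to0$.

**Corollary 2** (All or nothing). *Let $\Pi$ have no atoms.*

- *(i) If $\Pi$ has small-set expansion, then every propensity function satisfying Assumption 1 admits a uniformly normal doubly robust t-statistic.*
- *(ii) Otherwise, for every $\gamma_0\in(1,2)$, some propensity function with $G(t)=t^{\gamma_0-1}$ admits no calibrated one.*

Section 4 uses a quantitative version. Say that $\Pi$ has *strong expansion* if there is an $a>0$ such that

$$
\Pi(A^{\delta})\ge \exp(u^a)\,\Pi(A),\qquad u=\log\frac1{\Pi(A)},\quad \delta=u^{-a},
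$$

for every Borel set $A$ with $u$ finite and sufficiently large.

**Proposition 2** (Covariate tails).

- *(i) Every law with bounded support has small-set expansion.*
- *(ii) Small-set expansion implies $E\exp(\lambda|X|)<\infty$ for all $\lambda$. For log-concave laws, the converse holds.*
- *(iii) Consider a finite mixture of log-concave laws, each with $E\exp(|X|^\nu)<\infty$ for some $\nu>1$. Any law whose density relative to this mixture is bounded above and away from zero has strong expansion.*

Part (iii) includes Gaussian mixtures and uniform laws on convex bodies. Its components may be degenerate, so discrete covariates with finitely many values can be included.

### 3.3 Minimax Rates

**Theorem 2** (Light-tailed covariates). *Suppose $X$ has a density of order $\exp(-\|x\|^\nu)$ on $\mathbb R^d$, for some norm $\|\cdot\|$ and some $\nu>1$. Define*

$$
\varepsilon_n=(\log n)^{-\beta(1-1/\nu)},\qquad \rho_n=\varepsilon_n\,r(n\varepsilon_n^2).
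$$

- *(i) For every propensity function, $R_n\lesssim\rho_n$. If $\rho_n\ll s_n\ll r_n$, then some uniformly normal doubly robust t-statistic has a standard error of order $s_n$.*
- *(ii) If $e(x)=F(\theta'x)$ with $F$ continuous and strictly increasing, then $R_n\asymp\rho_n$. Moreover, every doubly robust t-statistic has $\mathcal K_n\gtrsim\varepsilon_n$.*
- *(iii) If $X\sim N(0,I_d)$ and $\beta\le1$, then the bound $R_n\lesssim\rho_n$ depends on the design only through $G$. In particular, it is free of $d$.*

Thus single-index models are least favorable, up to constants, among propensity functions with the same distribution of scores.

In the Gaussian probit model, Mills' ratio gives $G(t)\asymp t^{\gamma_0-1}(\log(1/t))^{-(2-\gamma_0)/2}$. Therefore

$$
r_n\asymp n^{-(1-1/\gamma_0)}(\log n)^{-(2-\gamma_0)/(2\gamma_0)},\qquad
\rho_n\asymp r_n\,\varepsilon_n^{(2-\gamma_0)/\gamma_0},
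$$

which is the rate (1).

## 4 Lessons for Empirical Practice

Parametric models can estimate very small propensity scores with small relative error. This permits thresholds far below $n^{-1/2}$, where a very slowly consistent outcome regression is enough.

**Assumption 3** (Relative propensity error). The estimate $\hat e$ is computed from $\{(X_i,D_i)\}_{i\le n}$, and
$$\max_i|\hat e(X_i)/e(X_i)-1|=O_P(n^{-\zeta})\quad\text{for some }\zeta>1-1/\gamma_0.$$

Under strong expansion, a correctly specified probit model with root-$n$-consistent coefficients satisfies Assumption 3. Indeed, $|(\log\Phi)'(z)|\lesssim1+|z|$ and $\max_i|X_i|=O_P(\log n)$. The relative error is therefore $O_P(n^{-1/2}\log^2n)$, while $1-1/\gamma_0<1/2$.

**Algorithm 1.** Choose integers $N_n\to\infty$ with $N_n=(\log n)^{o(1)}$, such as $\lceil\log\log n\rceil$.

1. Let $\hat b$ solve $\sum_i(\hat b-\hat e(X_i))_+=N_n$, and set $W_i=D_i/(\hat e(X_i)\vee\hat b)$.
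2. Let $\hat\mu^{(-k)}(x)$ average the outcomes of the $N_n^2$ treated observations outside fold $k$ that are nearest to $x$. Break ties by index, use all treated observations if there are too few, and return zero if there are none.
3. Report $\hat\psi_n\pm z_{1-\alpha/2}\hat\sigma_n$.

**Theorem 3** (Feasible inference). *Suppose $\Pi$ has strong expansion and Assumption 3 holds. Then the t-statistic from Algorithm 1 is uniformly normal, and its standard error is of order $n^{-(1-1/\gamma_0)+o(1)}$.*

The algorithm does not use $\gamma_0$, $\beta$, $L$, or $\Pi$. In the Gaussian probit model, its standard error is minimax up to logarithmic factors.

The guarantee is asymptotic, and Theorem 2(ii) shows that its slow onset with Gaussian covariates is unavoidable. Bias-aware intervals, such as those of Armstrong and Kolesár (2021), are therefore attractive when extreme scores come from covariate tails. Theorem 1 does not exclude such intervals, because they are allowed to be conservative. The results also show that a histogram of propensity scores cannot by itself justify a t-test: designs with the same tail index can fall on opposite sides of Theorem 1.

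## 5 Conclusion

Under very weak overlap, the possibility of doubly robust Wald inference is decided by where the low-propensity units lie relative to the treated units. Expansion is necessary and sufficient. It always holds with bounded or Gaussian covariates and never holds in a linear logit model.

Two questions remain open here. The feasible result requires strong expansion and an accurate propensity model, so it does not characterize what is possible when an unbounded design is entirely unknown. I also do not determine the best attainable order of $\mathcal K_n$ in Theorem 2.

## A Key Technical Claims

Write $\kappa=\gamma_0-1\in(0,1)$, $e_i=e(X_i)$, and $\Sigma=\Sigma(\beta,L)$. The class $\Sigma$ is convex, symmetric, and compact under locally uniform convergence. Its members satisfy $|f(x)-f(y)|\le C|x-y|^{\beta\wedge1}$. Define

$$
g_b=(1-e/b)_+,\qquad V(b)=\int\frac{e}{(e\vee b)^2}\,d\Pi .
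$$

As $b\downarrow0$,

$$
Q(e\le b)\asymp bG(b),\qquad \int g_b\,d\Pi\asymp G(b),\qquad V(b)\asymp G(b)/b. \tag{2}
$$

For the lower bounds, choose $\lambda\in(0,1)$ with $G(\lambda b)\le G(b)/2$ for small $b$. Then $Q(e\le b)\ge\lambda bG(b)/2$, $\int g_b\,d\Pi\ge G(b/2)/2$, and $V(b)\ge Q(e\le b)/b^2$. The first two upper bounds are immediate. The third follows from $V(b)\le G(b)/b+1+\int_b^1G(t)t^{-2}dt$ and Karamata's theorem.

Consequently, for each fixed $\eta>0$ and all large $n$, with constants free of $\eta$,

$$
G(\eta t_n)\asymp\eta^\kappa r_n,\qquad nQ(e\le\eta t_n)\asymp\eta^{\gamma_0},\qquad V(\eta t_n)/n\asymp\eta^{\kappa-1}r_n^2. \tag{3}
$$

Splitting any Borel set $S$ at $e=b$ gives

$$
\Pi(S)\le G(b)+Q(S)/b. \tag{4}
$$

I also use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), applied to $N(0,\sigma^2)$ errors with $\mu=0$ and $\mu=f_n$:

$$
f_n\in\Sigma,\quad n\int f_n^2\,dQ=O(1)\quad\Longrightarrow\quad R_n\gtrsim\Big|\int f_n\,d\Pi\Big|. \tag{5}
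$$

**Lemma 1** (Size of the standard error). *Every doubly robust t-statistic has $\hat\sigma_n=O_P(r_n)$. If $W_i\le A_nD_i/(e_i\vee b_n)$ with $b_n\gg t_n$, then $\hat\sigma_n=o_P(r_n)$.*

*Proof.* Put $b=\eta t_n$. By (3), with probability at least $1-C\eta^{\gamma_0}$ no treated observation has $e_i\le b$. On that event,

$$
\frac1{n^2}\sum_i\phi_i^2\le\frac2{n^2}\sum_i\hat\mu_i^2+A_n^2\,\frac2{n^2}\sum_i\frac{D_i(Y_i-\hat\mu_i)^2}{(e_i\vee b)^2}.
$$

By cross-fitting and Definition 1(a), the first term has mean $O(1/n)=o(r_n^2)$. The multiplier of $A_n^2$ has mean at most $CV(b)/n\lesssim\eta^{\kappa-1}r_n^2$. Taking $\eta$ small proves the first claim.

Under the additional condition, the display holds surely for every fixed $\eta$ and all large $n$. Letting $\eta\to\infty$ proves the second claim. ∎

**Lemma 2** (Normal approximation). *Let $b=b_n\to0$ with $nbG(b)\to\infty$. Put $W_i^\circ=D_i/(e_i\vee b)$ and $s_n^2=V(b)/n$. Let $\bar\mu$ be a nonrandom function, possibly depending on $n$ and $P$, with $|\bar\mu|\le L$ and $\int g_b(\bar\mu-\mu)\,d\Pi=0$. Set $\bar\phi_i=\bar\mu(X_i)+W_i^\circ(Y_i-\bar\mu(X_i))$. Suppose that, uniformly over $\mathcal P$,*

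$$
\frac1n\sum_i(\phi_i-\bar\phi_i)=o_P(s_n),\qquad \frac1n\sum_i(\phi_i-\bar\phi_i)^2=o_P(V(b)). \tag{6}
$$

*Then $T_n$ is uniformly normal and $\hat\sigma_n$ is of order $s_n$.*

*Proof.* This follows the oracle argument in Ma and Wang (2020) and Dorn (2025). The $\bar\phi_i$ are i.i.d. with mean
$$\int\{\bar\mu+(1-g_b)(\mu-\bar\mu)\}\,d\Pi=\psi.$$
Their variance lies between $\sigma^2V(b)$ and $CV(b)$, and their third absolute central moment is at most $CV(b)/b$. The Lyapunov ratio is therefore $O((nb^2V(b))^{-1/2})$, which vanishes by (2).

The Berry–Esseen theorem gives uniform normality of their standardized mean. The von Bahr–Esseen inequality with exponent $3/2$ gives uniform ratio consistency of their sample variance. Condition (6) transfers both conclusions to the $\phi_i$. ∎

The next lemma reduces the positive results to a bound on the modulus

$$
\omega_n=\max\Big\{\int|f|\,d\Pi:\ f\in\Sigma,\ n\int f^2\,dQ\le1\Big\}.
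$$

Call a function in this constraint set *feasible*. By Cauchy–Schwarz, every feasible $f$ satisfies

$$
\int_{e>b}|f|\,d\Pi\le\sqrt{V(b)/n}. \tag{7}
$$

Taking $b=t_n$ and using $|f|\le L$ shows that $\omega_n\lesssim r_n$. Constant functions show that $\omega_n\gtrsim n^{-1/2}$.

**Lemma 3** (From the modulus to a t-statistic). *$R_n\lesssim\omega_n$. If $\omega_n\ll s_n\ll r_n$, then some uniformly normal doubly robust t-statistic has a standard error of order $s_n$.*

*Proof.* Fix a measurable $g$ with $|g|\le1$. Put $\Lambda(f)=\int gf\,d\Pi$ and $\langle f,h\rangle=n\int fh\,dQ$, with norm $\|\cdot\|_n$. Rescaling gives $\Lambda(f)\le\omega_n(1\vee\|f\|_n)$ on $\Sigma$.

Let $f^*$ maximize $\Lambda(f)-\omega_n\|f\|_n^2/2$ over $\Sigma$. The first-order condition is

$$
\Lambda(f)-\omega_n\langle f^*,f\rangle\le\Lambda(f^*)-\omega_n\|f^*\|_n^2\qquad\text{for all }f\in\Sigma.
$$

Taking $f=0$ gives $\|f^*\|_n^2\le1\vee\|f^*\|_n$, so $\|f^*\|_n\le1$. The right side is thus at most $\omega_n$. By symmetry, $|\Lambda(f)-\omega_n\langle f^*,f\rangle|\le\omega_n$ on $\Sigma$.

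Let $\hat\Lambda$ average $n\omega_nf^*(X_i)D_iY_i$ over any fixed set of at least $n/3$ observations. Its bias for $\Lambda(\mu)$ is at most $\omega_n$, and its variance is at most $3(L^2+M^2)\omega_n^2$. The choice $g=1$ proves the first claim.

For the second claim, choose $b$ with $G_0(b)/b=ns_n^2$. Since $n^{-1/2}\ll s_n\ll r_n$, it follows that $b\to0$, $nbG(b)\to\infty$, and $s_n\ll G(b)$. Take $g=g_b$ and $W_i=W_i^\circ$.

Let $\bar\mu$ be the constant $\Lambda(\mu)/\int g_b\,d\Pi$, which meets the conditions of Lemma 2. Let $\hat\mu^{(-k)}$ be the constant $\hat\Lambda^{(-k)}/\int g_b\,d\Pi$, computed outside fold $k$ and projected onto $[-L,L]$. Uniformly over $\mathcal P$,

$$
\hat\mu^{(-k)}-\bar\mu=O_P(\omega_n/G(b))=o_P(1).
$$

Within fold $k$, $\phi_i-\bar\phi_i=(\hat\mu^{(-k)}-\bar\mu)(1-W_i^\circ)$. The fold average of $1-W_i^\circ$ is $O_P(G(b)+s_n)=O_P(G(b))$, and the fold average of its square is $O_P(V(b))$. The two quantities in (6) are therefore $O_P(\omega_n)$ and $o_P(V(b))$. Lemma 2 applies. ∎

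**Lemma 4** (Hidden perturbations). *Suppose the design is not expanding. There are $\tau_j\to0$ and functions $f_j\ge0$ with disjoint supports such that*

$$
\Delta_j:=\int f_j\,d\Pi\gtrsim G(\tau_j),\qquad Q(f_j\ne0)\lesssim\tau_jG(\tau_j).
$$

*For every sequence $a\in[-1,1]^{\mathbb N}$, the function $\mu_a=\sum_ja_jf_j$ is infinitely differentiable and belongs to $\Sigma$.*

*Proof.* Along a subsequence, the failure of expansion gives $\delta>0$ and sets with $\Pi(A_j)\gtrsim G(\tau_j)$ and $Q(A_j^\delta)\lesssim\tau_jG(\tau_j)$. By inner regularity, take each $A_j$ compact and contained in the support of $\Pi$.

On any bounded part of that support, $Q(B(x,\delta))$ is bounded away from zero. To see this, cover that part by finitely many balls of radius $\delta/2$ centered in the support. Each has positive $Q$-mass, and every $B(x,\delta)$ contains one of them.

Since $Q(A_j^\delta)\to0$, the sets $A_j$ eventually leave every bounded set. Pass to a subsequence on which the $A_j^\delta$ are at mutual distance at least one.

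Let $f_j$ be $c$ times the convolution of $\mathbf 1_{A_j^{\delta/2}}$ with a fixed smooth probability density supported in $B(0,\delta/2)$. Then $f_j=c$ on $A_j$ and $f_j=0$ outside $A_j^\delta$. Its derivatives of each order are bounded uniformly in $j$. A sufficiently small $c$ gives all the claims. ∎

## B Proofs

### B.1 The Characterization

In this subsection, $P_a$ has outcome mean $\mu_a$ from Lemma 4 and $N(0,\sigma^2)$ errors. Its target is $\psi_a=\sum_ja_j\Delta_j$. Given $\eta>0$, choose sample sizes $n_j$ with $\tau_j/t_{n_j}\to\eta$. By (3), for all large $j$ and with constants free of $\eta$,

$$
\Delta_j\ge c\,\eta^\kappa r_{n_j},\qquad n_jQ(f_j\ne0)\le C\eta^{\gamma_0}. \tag{8}
$$

*Proof of Proposition 1.* Take $\eta=1$ and $n=n_j$. Draw the coordinates of $a$ independently and uniformly from $[-1,1]$. Let $a^\circ$ equal $a$ with its $j$th coordinate set to zero. The sample likelihood ratio satisfies

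$$
E_{a^\circ}\Big[\Big(\frac{dP_a^n}{dP_{a^\circ}^n}\Big)^2\Big]
=\Big(1+\int\big(\exp(a_j^2f_j^2/\sigma^2)-1\big)\,dQ\Big)^n\le C .
$$

Fix $\epsilon>0$, and let $H_a$ be the event that $\hat{\mathcal C}_n$ contains $\psi_a$ and has length at most $\epsilon r_n$. Cauchy–Schwarz gives $P_a(H_a)\le CP_{a^\circ}(H_a)^{1/2}$.

Hold the data and the other coordinates fixed. The values of $a_j$ for which $H_a$ occurs form a set of length at most $\epsilon r_n/\Delta_j\le C\epsilon$. By Fubini's theorem and Jensen's inequality, the prior mean of $P_a(H_a)$ is at most $C\sqrt\epsilon$.

By dominated convergence, the prior mean probability that the length exceeds $\epsilon r_n$ tends to zero. Since $\epsilon$ is arbitrary, prior mean coverage tends to zero along $n_j$. Fatou's lemma gives the claim for almost every $a$. The statement about Wald intervals follows from Lemma 1. ∎

*Proof of Theorem 1.* Lemma 1 proves the statement about $\hat\sigma_n$, and hence that (b) implies (c).

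**(a) implies (b) and (d).** By Lemma 3, it suffices to show that $\omega_n\ll r_n$. Let $f_n$ attain $\omega_n$. Fix $\eta,s>0$ and put
$$S_n=\{e\le\eta t_n,\ |f_n|>s\}.$$
By equicontinuity, there is a $\delta>0$, free of $n$, such that $|f_n|\ge s/2$ on $S_n^\delta$. Feasibility gives

$$
Q(S_n^\delta)\le\frac4{ns^2}=O\big(Q(e\le\eta t_n)\big).
$$

Expansion forces $\Pi(S_n)=o(r_n)$, since otherwise a subsequence would violate Definition 2. By (7),

$$
\omega_n\le\sqrt{V(\eta t_n)/n}+sG(\eta t_n)+L\,\Pi(S_n).
$$

Hence $\limsup_n\omega_n/r_n\le C(\eta^{(\kappa-1)/2}+s\eta^\kappa)$. Let $s\to0$ and then $\eta\to\infty$.

**(d) implies (a).** Center an interval of radius $\sqrt{R_nr_n}=o(r_n)$ at an estimator with worst-case risk at most $2R_n$. Its coverage tends to one by Markov's inequality. By Proposition 1, the design must be expanding.

**(c) implies (a).** Suppose (c) holds and the design is not expanding. Draw the coordinates of $a$ independently and uniformly from $\{-1,0,1\}$.

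Under each $P_a$, the ratio $\hat\sigma_n/r_n$ is tight. By Fatou's lemma and dominated convergence, there is a constant $A$ such that the prior mean of $P_a(\hat\sigma_n>Ar_n)$ is below $1/300$ for all large $n$.

Fix a small $\eta>0$ and take $n=n_j$. For $v\in\{-1,0,1\}$, let $\mathbb P_v$ be the joint law of the sample and $(a_i)_{i\ne j}$ given $a_j=v$. Define

$$
U_v=\frac{\hat\psi_n-\sum_{i\ne j}a_i\Delta_i-v\Delta_j}{\hat\sigma_n}.
$$

Under $\mathbb P_v$, the variable $U_v$ is the t-statistic at the true parameter.

By calibration and dominated convergence, the prior mean absolute coverage error tends to zero at each level. Conditioning on $a_j$ multiplies that mean by at most three. Thus, as $j\to\infty$,

$$
\mathbb P_v(|U_v|>z)\to2\Phi(-z)\qquad\text{for every }z\ge1. \tag{9}
$$

The three laws can be coupled to agree unless a treated observation falls where $f_j\ne0$. By (8), their total variation distances are at most $C\eta^{\gamma_0}$.

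Let $h(z)=(z^2-1)_+$, $B^2=4\log(1/\eta)$, and $h_B=h\wedge(B^2-1)$. Put

$$
S=h_B(U_1)+h_B(U_{-1})-2h_B(U_0).
$$

Since $\mathbb E_vh_B(U_v)=\int_1^B2z\,\mathbb P_v(|U_v|>z)\,dz$, these three expectations share a limit by (9). The total variation bound then gives

$$
\limsup_j\mathbb E_0S\le CB^2\eta^{\gamma_0}. \tag{10}
$$

For a lower bound, let $H=\{|U_1|\vee|U_{-1}|\le B\}$. By (9) and the total variation bound,
$$\limsup_j\mathbb P_0(H^c)\le4\Phi(-B)+C\eta^{\gamma_0}\le C'\eta^{\gamma_0}.$$
On $H^c$, $S\ge-2B^2$. On $H$, $S$ is the second difference of the convex function $h$ at $U_0$ with step $\Delta_j/\hat\sigma_n$. That difference is nonnegative and nondecreasing in the step. If $|U_0|>2$, it equals $2s^2$ at any step $s\le1$.

For small $\eta$ and large $j$, the event $H\cap\{|U_0|>2,\ \hat\sigma_n\le Ar_n\}$ has $\mathbb P_0$-probability at least $0.02$. This uses $2\Phi(-2)>0.045$ and $\mathbb P_0(\hat\sigma_n>Ar_n)\le0.01$. On this event, the step is at least $c\eta^\kappa/A$ by (8). Therefore

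$$
\liminf_j\mathbb E_0S\ge c'\eta^{2\kappa}-2C'B^2\eta^{\gamma_0}.
$$

Together with (10), this gives $\eta^{2\kappa}\lesssim\eta^{\gamma_0}\log(1/\eta)$ for all small $\eta$. That is false, because $\gamma_0<2$ implies $2\kappa<\gamma_0$. ∎

### B.2 Propensity Models and Covariate Distributions

*Proof of Corollary 1.* For $A=\{e\le t\}$, the Lipschitz property gives $A^1\subset\{e\le Ct\}$. By (2), $Q(A^1)\lesssim Q(e\le t)$, so expansion fails and Theorem 1 applies.

At $t=t_n$, mollify the indicator of $A^{1/2}$ as in Lemma 4. The resulting function has $n\int f^2dQ=O(1)$ and $\int f\,d\Pi\gtrsim r_n$. By (5), $R_n\gtrsim r_n$. Lemma 3 gives $R_n\lesssim\omega_n\lesssim r_n$. ∎

*Proof of Example 1.* Suppose $e(x_j+\delta)\le Ce(x_j)$ along some $x_j\to-\infty$. Then $\tau_j=e(x_j)$ and $A_j=(-\infty,x_j]$ violate Definition 2.

Conversely, suppose the ratio diverges and $\Pi(A_j)\gtrsim G(\tau_j)$. For a small fixed $\lambda>0$, each $A_j$ eventually contains a point $x_j$ with $\lambda\tau_j<e(x_j)\le\tau_j$. For any fixed $m$, the interval $[x_j,x_j+\delta]\subset A_j^\delta$ eventually contains $\{\tau_j<e\le m\tau_j\}$. Its treated mass is at least $(cm^\kappa-1)\tau_jG(\tau_j)$. Since $m$ is arbitrary, the design is expanding. ∎

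*Proof of Corollary 2.* (i) For sets as in Definition 2, inequality (4) gives
$$Q(A_j^\delta)\ge\tau_j\{\Pi(A_j^\delta)-G(\tau_j)\}\gg\tau_jG(\tau_j).$$

(ii) Choose $\delta$, $m$, and sets with $0<\Pi(A_j^\delta)\le m\Pi(A_j)\to0$. Pass to a subsequence with $\Pi(A_{j+1}^\delta)\le\Pi(A_j^\delta)/2$. The decreasing sets $S_j=\bigcup_{i\ge j}A_i^\delta$ have masses $v_j\le2m\Pi(A_j)$.

Since $\Pi$ has no atoms, there is a measurable $U:\mathbb R^d\to(0,1]$ that is uniform under $\Pi$ and satisfies $U\le v_j$ almost everywhere on $S_j$. To construct it, make $U$ uniform on $(v_{j+1},v_j]$ over $S_j\setminus S_{j+1}$, and on $(v_1,1]$ outside $S_1$.

Set $e=U^{1/\kappa}$ and $\tau_j=v_j^{1/\kappa}$. After deleting null sets, $A_j\subset\{e\le\tau_j\}$. Also $\Pi(A_j)\ge G(\tau_j)/(2m)$ and $Q(A_j^\delta)\le\tau_jG(\tau_j)$, so expansion fails. Both parts now follow from Theorem 1. ∎

*Proof of Proposition 2.* (i) The covering argument in Lemma 4 bounds $\Pi(A^\delta)$ away from zero whenever $\Pi(A)>0$.

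(ii) If the support is unbounded, apply small-set expansion to $\{|x|>R\}$. This gives $\Pi(|x|>R-1)/\Pi(|x|>R)\to\infty$, so all exponential moments are finite.

Conversely, let $\Pi$ be log-concave and $u=\log(1/\Pi(A))$. Choose $R\ge\delta$ such that $B=B(0,R)$ satisfies $\Pi(B^c)\le\Pi(A)/2$. With $\lambda=\delta/(2R)$, the set $(1-\lambda)(A\cap B)+\lambda B$ lies in $A^\delta$. Log-concavity gives

$$
\Pi(A^\delta)\ge\big(\Pi(A)/2\big)^{1-\lambda}(1/2)^\lambda=\tfrac12\,\Pi(A)\exp\Big(\frac{\delta u}{2R}\Big). \tag{11}
$$

If all exponential moments are finite, one can take $R=o(u)$, which proves small-set expansion.

(iii) Apply (11) to the component that gives $A$ the most mass. That mass is of order $\Pi(A)$, and one can take $R=O(u^{1/\nu})$. Hence $\Pi(A^\delta)\gtrsim\Pi(A)\exp(c\delta u^{1-1/\nu})$ for $\delta\le1$. Any $0<a<(1-1/\nu)/2$ works. ∎

### B.3 Minimax Rates

*Proof of Theorem 2.* Write $\varepsilon=\varepsilon_n$ and $b=t(n\varepsilon^2)$. Then

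$$
nbG(b)\asymp\varepsilon^{-2},\qquad \sqrt{V(b)/n}\asymp\varepsilon G(b)\asymp\rho_n .
$$

**(i)** By Lemma 3, it suffices to show that $\omega_n\lesssim\rho_n$. Let $f$ be feasible and put $\Gamma(s)=\Pi(|f|>s)$. By (4),

$$
\Gamma(\varepsilon)\le G(b)+\frac1{nb\varepsilon^2}\lesssim G(b)\le n^{-c}. \tag{12}
$$

I claim that there are constants $c_0\in(0,1/2]$ and $C_0\ge1/c_0$ such that, for large $n$,

$$
\Gamma(s)\le\frac{c_0}2\,\Gamma(c_0s)\qquad\text{for all }s\ge C_0\varepsilon. \tag{13}
$$

Given (13), the finite integral $I=\int_{C_0\varepsilon}^\infty\Gamma(s)\,ds$ satisfies

$$
I\le\frac12\int_{c_0C_0\varepsilon}^\infty\Gamma(s)\,ds\le\frac I2+\frac{C_0\varepsilon}{2}\,\Gamma(\varepsilon).
$$

Thus $I\lesssim\varepsilon G(b)$. Since $\int_{e\le b}|f|\,d\Pi\le C_0\varepsilon G(b)+I$, inequality (7) completes the bound.

It remains to prove (13). Suppose $|f(x)|>s\ge2\varepsilon$. Then $|f|>\varepsilon$ on a ball of radius $c\varepsilon^{1/(\beta\wedge1)}$ around $x$. That ball has probability at least $(\log n)^{-C}\exp(-(\|x\|+1)^\nu)$. By (12), $\|x\|\ge c(\log n)^{1/\nu}$.

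Write $x=yv$ with $y=\|x\|$ and $\|v\|=1$, and let $\varphi(z)=f(zv)$. Put $h=H(\log n)^{1/\nu-1}$, where the constant $H$ is chosen below. On $[y-h,y]$, the degree-$\ell$ Taylor polynomial $p$ of $\varphi$ at $y$ has error at most $Ch^\beta=CH^\beta\varepsilon$.

Remez's inequality bounds the supremum of a degree-$\ell$ polynomial on an interval by $C_\ell$ times its supremum on any subset of one quarter of the length. Take $c_0=1/(2C_\ell)$. Since $|p(y)|>s$, it follows that $|p|>2c_0s$ on a subset of $[y-h,y-h/2]$ of measure at least $h/4$. If $C_0$ is large enough given $H$, then $|\varphi|>c_0s$ on that subset.

The radial weight $w(y)=y^{d-1}\exp(-y^\nu)$ has logarithmic derivative at most $-cy^{\nu-1}$ for large $y$. Hence $w(y)\le\exp(-cH)\,w(y-z)$ for $z\in[h/2,h]$. Whenever $|\varphi(y)|>s$, therefore,

$$
w(y)\le\exp(-cH)\,\frac4h\int_{h/2}^h\mathbf 1\{|\varphi(y-z)|>c_0s\}\,w(y-z)\,dz .
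$$

Integrating in polar coordinates for the norm $\|\cdot\|$ gives $\Gamma(s)\le C\exp(-cH)\,\Gamma(c_0s)$. The constants are free of $H$, so a large $H$ proves (13).

**(ii)** Let $\Pi'$ have density exactly proportional to $\exp(-\|x\|^\nu)$, so that $\Pi'\asymp\Pi$. This law is log-concave. Hence $J(z)=-\log\Pi'(\theta'x\le-z)$ is convex. Direct bounds on the density give $J(z)\asymp z^\nu$ for large $z$.

Take any $t=n^{-1/\gamma_0+o(1)}$. Set $z=-F^{-1}(t)$ and $h=(\log n)^{1/\nu-1}$. Then $z\asymp(\log n)^{1/\nu}$, and convexity gives $J(z+h)-J(z)\le hJ(2z)/z=O(1)$. Thus $\Pi(\theta'x\le-z-h)\gtrsim G(t)$.

Let $\chi$ be a smooth nondecreasing function equal to zero on $(-\infty,0]$ and one on $[1,\infty)$. For small $c$, the function

$$
f_t(x)=c\,h^\beta\chi\big((-z-\theta'x)/h\big)
$$

belongs to $\Sigma$. It satisfies $0\le f_t\le c\varepsilon\mathbf 1\{e\le t\}$ and $\int f_t\,d\Pi\gtrsim\varepsilon G(t)$. At $t=b$, $n\int f_t^2dQ=O(1)$, so (5) gives $R_n\gtrsim\rho_n$.

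For the bound on $\mathcal K_n$, take $t=\eta t_n$. Let $P_0$ and $P_1$ have Gaussian errors and outcome means $0$ and $f_t$. Their targets differ by $\Delta\ge c\varepsilon\eta^\kappa r_n$. Their sample laws differ in total variation by at most $n\int f_t\,dQ/\sigma\le C\varepsilon\eta^{\gamma_0}$.

Put $U_0=\hat\psi_n/\hat\sigma_n$ and $U_1=U_0-\Delta/\hat\sigma_n$. Since $|E_v\Phi(U_v)-1/2|\le\mathcal K_n$ for $v=0,1$,

$$
E_0[\Phi(U_0)-\Phi(U_1)]\le2\mathcal K_n+C\varepsilon\eta^{\gamma_0}.
$$

By Lemma 1, choose $A$ with $P_0(\hat\sigma_n\le Ar_n)\ge0.9$ for large $n$. There is nothing to prove when $\mathcal K_n>0.04$. Otherwise, the event $\{|U_0|\le1,\ \hat\sigma_n\le Ar_n\}$ has $P_0$-probability at least $1/2$.

The integrand is nonnegative everywhere and at least $c'\varepsilon\eta^\kappa$ on that event. Therefore $2\mathcal K_n\ge\varepsilon(c'\eta^\kappa/2-C\eta^{\gamma_0})$. Since $\kappa<\gamma_0$, a small fixed $\eta$ proves the claim.

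**(iii)** Only the proof of (13) used the dimension. The Gaussian isoperimetric inequality states that $\Phi^{-1}(\Pi(A^\delta))\ge\Phi^{-1}(\Pi(A))+\delta$ in every dimension (Borell, 1975).

With $\delta=(s/(3L))^{1/\beta}$, the $\delta$-neighborhood of $\{|f|>s\}$ lies in $\{|f|>s/2\}$. For $s\ge2\varepsilon$ with $\Gamma(s/2)>0$, put $z=-\Phi^{-1}(\Gamma(s/2))$. By (12), $z\ge c\sqrt{\log n}$. Hence

$$
\Gamma(s)\le\Phi(-z-\delta)\le\exp(-\delta z)\,\Gamma(s/2).
$$

This gives (13) with $c_0=1/2$ and with $C_0$ free of $d$. The constants in the risk bound of Lemma 3 depend only on $L$ and $M$. ∎

### B.4 Feasible Inference

*Proof of Theorem 3.* Write $N=N_n$, and let $b$ solve $nE(b-e(X))_+=N$. By (2), $nbG(b)\asymp N$. Thus

$$
b=n^{-1/\gamma_0+o(1)},\qquad s_n:=\sqrt{V(b)/n}\asymp G(b)/\sqrt N=n^{-(1-1/\gamma_0)+o(1)}.
$$

I verify (6) with $\bar\mu=\mu$, using the decomposition

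$$
\phi_i-\bar\phi_i=(W_i-W_i^\circ)(Y_i-\hat\mu_i)+(1-W_i^\circ)(\hat\mu_i-\mu(X_i)). \tag{14}
$$

Each prediction averages outcomes selected without regard to their values, so $\sup_xE[\hat\mu^{(-k)}(x)^2]\le C$. All bounds below are uniform over $\mathcal P$.

**The weights.** Let $H(t)=\sum_i(t-e_i)_+$ and let $\tilde b$ solve $H(\tilde b)=N$. The variable $H(b)$ has mean $N$ and variance at most $bN$. Because $H(t)/t$ is nondecreasing, $\tilde b/b$ lies between $1$ and $N/H(b)$. Hence $\tilde b/b=1+O_P(\sqrt b)$.

If all ratios $\hat e(X_i)/e_i$ lie in $[1/\lambda,\lambda]$, then comparing the defining sums shows that $\hat b/\tilde b$ does too. By Assumption 3, uniformly in $i$,

$$
|W_i-W_i^\circ|\le W_i^\circ\big\{O_P(n^{-\zeta})+O_P(\sqrt b)\,\mathbf 1\{e_i\le2b\}\big\}.
$$

Cross-fitting gives $E[W_i^\circ|Y_i-\hat\mu_i|\mid X_i]\le C$. The first term of (14) therefore has average $O_P(n^{-\zeta}+\sqrt b\,G(b))=o_P(s_n)$. Its average square is $o_P(V(b))$, because $E[(W_i^\circ)^2(Y_i-\hat\mu_i)^2]\lesssim V(b)$.

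**The regression.** Let $u=\log(1/G(b))\asymp\log n$, and let $a$ be the strong expansion constant. Put $h=u^{-a}$ and $\delta=(1+2^a)h$. Call $x$ *sparse* if $nQ(B(x,\delta))<6N^2$. By (4), a sparse point has $\Pi(B(x,\delta))\lesssim NG(b)$.

Cover $B(0,u)$ by $O(u^{d(1+a)})$ cubes of diameter $h$. Let $A$ be a cube of positive probability that contains a sparse point $x$. Then $u_A:=\log(1/\Pi(A))\ge u/2$ for large $n$, so the $u_A^{-a}$-neighborhood of $A$ lies in $B(x,\delta)$. Strong expansion gives

$$
\Pi(A)\lesssim NG(b)\exp\{-(u/2)^a\}.
$$

Proposition 2(ii) gives $\Pi(|x|>u)\lesssim\exp(-2u)=G(b)^2$. Summing over cubes shows that the sparse points have total probability $o(G(b)/N^2)$.

If $x$ is not sparse, then the number of treated training observations in $B(x,\delta)$ is binomial with mean at least $2N^2$. By Chebyshev's inequality, it falls below $N^2$ with probability at most $2/N^2$. Thus

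$$
E\big[(\hat\mu^{(-k)}(x)-\mu(x))^2\big]\lesssim N^{-2}+\delta^{2(\beta\wedge1)}\lesssim N^{-2}.
$$

At sparse points, the same mean squared error is bounded by a constant.

**Conclusion.** Given the training data, the second terms in (14) are i.i.d. within a fold. Their conditional mean is $\int g_b(\hat\mu^{(-k)}-\mu)\,d\Pi$, whose expected absolute value is $O(G(b)/N)=o(s_n)$.

Also $E[(1-W_i^\circ)^2\mid X_i]\le1+e_i/(e_i\vee b)^2$. Their unconditional second moment is therefore at most a constant times

$$
1+\frac{V(b)}{N^2}+\frac{\Pi(\text{sparse points})}{b}=o(V(b)).
$$

Conditional Chebyshev and Markov inequalities in each fold establish (6). Lemma 2 completes the proof. ∎
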